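\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\B}{\mathbb{B}^s_{2\infty}}

\title{A short proof that Besov balls are maxisets of nonparametric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ermakov showed that balls of the Besov space $\B$ are maxisets for quadratic tests, kernel-based tests, $\chi^2$-tests and Cram\'er--von Mises tests. We give one short proof for all four. The earlier proofs rely on theorems about asymptotic minimaxity. The present one needs limit laws under the hypothesis only, and reaches the alternatives by a coupling. The same three lemmas give the orthogonal decomposition of consistent sequences of alternatives. We show by example that two of the original statements on this decomposition need an additional condition.

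\medskip\noindent
{\bf AMS subject classifications:} 62F03, 62G10, 62G20.\\
{\bf Keywords:} maxisets, consistency, chi-squared test, signal detection, coupling.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn independently from a density $1+f$ on $(0,1)$, or that a signal $f$ is observed in Gaussian white noise,
\begin{equation}\label{wn}
dY_n(t)=f(t)\,dt+\sigma n^{-1/2}\,dw(t),\qquad t\in[0,1].
\end{equation}
In both models $f$ lies in $\mathbb{L}_2(0,1)$, whose norm is written $\|\cdot\|$. The hypothesis ${\rm H}_0: f=0$ is to be tested against
\begin{equation}\label{alt}
{\rm H}_n:\ f\in V_n=\{f\in U:\ \|f\|\ge cn^{-r}\},\qquad c>0,\quad 0<r<1/2 .
\end{equation}
Roughly, a maxiset of a test statistic is a ball $U$ of the largest function space for which the statistic solves this problem.

Maxisets come from estimation theory (see Kerkyacharian and Picard \cite{kp}). Ingster \cite{ing} proved that $\chi^2$-tests and Cram\'er--von Mises tests are consistent on Besov balls. Ermakov \cite{e17} defined maxisets of tests. His main result (Theorems 4.1, 5.1, 6.1 and 7.1 of \cite{e17}) is that the balls of $\B$ are maxisets for these two tests, for quadratic forms in empirical Fourier coefficients, and for $\mathbb{L}_2$-norms of kernel estimators. He supplemented it with theorems on perfect and completely perfect maxisets. Autin, Clausel, Freyermuth and Marteau \cite{au} study a different notion of maxiset.

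In \cite{e17} the power of the quadratic, kernel-based and $\chi^2$-tests is taken from the asymptotic minimaxity theorems of \cite{e90,e03,e97}, and consistency of $\chi^2$-tests is taken from \cite{ing}. The later treatments \cite{e18,e20} also rest on three minimaxity theorems, and add a separate theorem on uniform consistency of the Cram\'er--von Mises test.

We prove the main result of \cite{e17} in full without any of these theorems. We keep Ermakov's plan: the power is governed by a seminorm $d_n(f)$, and this seminorm sees only low frequencies. The conclusions of our lemmas are in substance known from the papers just cited. The simplification lies in the following points.
\begin{enumerate}
\item No central limit theorem is proved under alternatives. We couple the sample with a sample from ${\rm H}_0$. For $\chi^2$-tests one variance bound then gives the power against every sequence of alternatives.
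\item Two inequalities for cell averages replace the double Fourier series and the estimates through moduli of continuity used in \cite{e17} for $\chi^2$-tests.
\item For Cram\'er--von Mises tests, weak compactness replaces the Hungarian construction and the bounds on densities.
\item The statements on maxisets are deduced once, for all four tests together.
\end{enumerate}
The limit theorems we quote are the central limit theorems for independent summands and for martingales, and the convergence of the uniform empirical process.

The supplementary theorems follow as well, with one qualification. Theorems 4.2 and 7.2 of \cite{e17}, on perfect maxisets, are false without a further condition (subsection \ref{ex}). We prove them under conditions of the kind added in \cite{e18,e20}. Sections 3 and 8 of \cite{e17}, on compactness and on sharp minimax tests, are separate results and are not considered here.

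Section 2 contains the definitions. Sections 3--6 introduce the four statistics and state the theorems. All theorems are proved in section 7.

Positive constants $c$, $C$ may change from line to line, and $a_n\asymp b_n$ means that $c\le a_n/b_n\le C$ for large $n$. We write $[a]$ for the integer part, $\Phi$ for the standard normal distribution function and $\Rightarrow$ for convergence in law. Each setup comes with a number $s>0$ and a real orthonormal system $\phi_j$, indexed by a set of integers, with closed span $\mathbb{H}$. For $f=\sum\theta_j\phi_j$ put $\Pi_\lambda f=\sum_{|j|\le\lambda}\theta_j\phi_j$. The Besov balls and the Besov space are
\begin{equation}\label{ball}
U(\gamma)=\{f\in\mathbb{H}:\ \lambda^s\|f-\Pi_\lambda f\|\le\gamma\ \text{ for all }\lambda>0\},
\qquad \B=\bigcup_{\gamma>0}U(\gamma).
\end{equation}
The radius $P_0$ of \cite{e17} equals $\gamma^2$. Finally, put
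$$m_n=n^{r/s},\qquad\text{so that}\qquad m_n^{-s}=n^{-r}.$$

\section{Main definitions}

\subsection{Consistency}

In the model (\ref{wn}) every $f\in\mathbb{H}$ is an \emph{alternative}. In the density model $\mathbb{H}$ consists of the functions with zero integral, and an alternative must also satisfy $1+f\ge0$. The sets $V_n$ are understood to contain alternatives only.

The tests generated by statistics $T_n$ are $K_n=\mathbf{1}\{T_n>t_n\}$. Their error probabilities are $\alpha(K_n)$ and $\beta(K_n,f)$, and $\beta(K_n,V_n)=\sup_{f\in V_n}\beta(K_n,f)$. The tests have \emph{level} $\alpha$ if $\alpha(K_n)\to\alpha\in(0,1)$.

Kernel-based and $\chi^2$ statistics depend on a parameter $k_n$, the inverse bandwidth or the number of cells. A \emph{tuning} is a choice of $k_n\asymp m_n$. A statement holds \emph{for all fine tunings} if, for some $c_0$, it holds for every tuning with $k_n\ge c_0m_n$. For the other two statistics there is nothing to choose, and references to tunings should be ignored.

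A sequence of alternatives $f_n$ is \emph{consistent} if
$$\limsup_{n\to\infty}\,(\alpha(K_n)+\beta(K_n,f_n))<1$$
for some tuning and some tests generated by $T_n$. It is \emph{inconsistent} if the lower limit of the same sum is at least $1$ for all tunings and all such tests.

\subsection{Maxisets}

The balls $U(\gamma)$ are \emph{maxisets} for $T_n$ if the following hold.
\begin{itemize}
\item[{\sl i.}] Let $U=U(\gamma)$ and $c>0$ in (\ref{alt}) be arbitrary. For all fine tunings, all $\alpha$ and all tests of level $\alpha$, we have $\limsup\beta(K_n,V_n)<1-\alpha$.
\item[{\sl ii.}] For each $f\in\mathbb{H}\setminus\B$ there are integers $i_l,n_l\to\infty$ such that the tails $\tilde f_l=f-\Pi_{i_l}f$ satisfy $\|\tilde f_l\|\asymp n_l^{-r}$ and, if they are alternatives, are inconsistent along the sample sizes $n_l$.
\end{itemize}
In \cite{e17} the subspaces removed in {\sl ii} are introduced by an inductive construction. As in the proofs there, we take them to be the coordinate subspaces.

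\subsection{Perfect and completely perfect maxisets}

Call a sequence $g_n$ \emph{smooth} if it lies in one ball $U(\gamma)$ and $\|g_n\|\asymp n^{-r}$. The maxisets are \emph{perfect} if every sequence of alternatives with $\|f_n\|\asymp n^{-r}$ has the next two properties.
\begin{itemize}
\item[{\bf P1.}] $f_n$ is consistent if and only if some smooth sequence $g_n$ satisfies
\begin{equation}\label{p1}
\|f_n\|^2=\|g_n\|^2+\|f_n-g_n\|^2 .
\end{equation}
\item[{\bf P2.}] $f_n$ is inconsistent if and only if, for every smooth sequence $g_n$,
\begin{equation}\label{p2}
\|f_n+g_n\|^2=\|f_n\|^2+\|g_n\|^2+o(n^{-2r}),
\end{equation}
and $f_n+g_n$ is consistent whenever it is a sequence of alternatives.
\end{itemize}
The squares in (\ref{p1}) and (\ref{p2}), and the lower limit in the definition of inconsistency, follow the corrected formulation in \cite{e18,e20}. The role of positivity in P2 is discussed in Remark \ref{pos}.

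Let $f_\gamma$ be the point of the closed convex set $U(\gamma)$ nearest to $f$. The maxisets are \emph{completely perfect} if, for every tuning, all tests of level $\alpha$ and all $\epsilon,C>0$, there are $\gamma_\epsilon$ and $n_\epsilon$ such that
\begin{equation}\label{cp}
|\beta(K_n,f)-\beta(K_n,f_\gamma)|\le\epsilon,\qquad \beta(K_n,f-f_\gamma)\ge1-\alpha-\epsilon
\end{equation}
whenever $\gamma>\gamma_\epsilon$, $n>n_\epsilon$, $\|f\|\le Cn^{-r}$ and the functions involved are alternatives.

\section{Maxisets of quadratic test statistics}

Consider the model (\ref{wn}) and any orthonormal system $\phi_j$, $j\ge1$. We observe $y_j=\int\phi_j\,dY_n=\theta_j+\sigma n^{-1/2}\xi_j$, where the $\xi_j$ are independent and standard normal. Let $T_n=\sum_j\kappa_{jn}^2y_j^2$, with summable coefficients, and put $w_{jn}=\kappa_{jn}^2(\sum_i\kappa_{in}^4)^{-1/2}$, so that $\sum_jw_{jn}^2=1$.

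In every setup we introduce an increasing affine function $S_n$ of $T_n$, which generates the same tests, and a seminorm $d_n$. Here they are
\begin{equation}\label{quad}
S_n=\sum_jw_{jn}\,(n\sigma^{-2}y_j^2-1),\qquad d_n^2(f)=n\sigma^{-2}\sum_jw_{jn}\theta_j^2 .
\end{equation}
Let $s=r/(2-4r)$, so that $m_n=n^{2-4r}$. We use two assumptions.

\smallskip\noindent{\bf W1.} $w_{jn}$ is nonincreasing in $j$, and $w_{1n}\to0$.

\noindent{\bf W2.} $\liminf_{n\to\infty} m_n^{1/2}\,w_{[Lm_n],n}>0$ for every $L>0$.
\smallskip

Both follow from the assumptions A1--A5 and $k_n\asymp m_n$ of \cite{e17}. Monotonicity is A1. By A5, the indices $\delta k_n<j<k_n/\delta$ carry almost all of $\sum_jw_{jn}^2$ when $\delta$ is small and $n$ is large. Hence $w_{1n}\to0$ and $w^2_{[\delta k_n],n}\ge\delta/(2k_n)$. By A4, $w_{[Lk_n],n}\ge c(L,\delta)\,w_{[\delta k_n],n}$, which gives W2.

\begin{thm}\label{tq}
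Under {\rm W1} and {\rm W2} the balls $U(\gamma)$ with $s=r/(2-4r)$ are maxisets for $T_n$, and they are completely perfect.
\end{thm}

\begin{thm}\label{tqp}
Under {\rm W1} and {\rm W2} these maxisets are perfect if and only if $w_{1n}=O(m_n^{-1/2})$.
\end{thm}

\begin{remark}
Remark 4.1 of \cite{e17} concerns coefficients that vanish for $j>k_n$. In that case W2 is replaced by $w_{jn}\ge cm_n^{-1/2}$ for $j\le k_n/2$. The proofs below apply unchanged if the cut-off $k_n$ is regarded as a tuning.
\end{remark}

\section{Maxisets of kernel-based tests}

Extend the model (\ref{wn}) periodically. Take $\phi_0=1$, $\phi_j=\sqrt2\cos(2\pi jx)$ and $\phi_{-j}=\sqrt2\sin(2\pi jx)$, $j\ge1$. Let $Q$ be a bounded even kernel supported in $[-1,1]$, with $\int Q=1$. The statistic is
$$T_n=\|\hat f_n\|^2,\qquad \hat f_n(t)=k_n\int Q(k_n(t-u))\,dY_n(u).$$
Put $\hat Q(\omega)=\int Q(t)\cos(2\pi\omega t)\,dt$. Parseval's identity gives $T_n=\sum_j\hat Q^2(j/k_n)\,y_j^2$ and, for $k_n\ge4$, also $\sum_j\hat Q^4(j/k_n)=k_n\int(Q*Q)^2$. We therefore define $S_n$ and $d_n$ by (\ref{quad}) with
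\begin{equation}\label{ker}
w_{jn}=\Bigl(k_n\int(Q*Q)^2\Bigr)^{-1/2}\hat Q^2(j/k_n),\qquad j\in\mathbb{Z}.
\end{equation}
Again $\sum_jw_{jn}^2=1$ and $\max_jw_{jn}\to0$.

\begin{thm}\label{tk}
The balls $U(\gamma)$ with $s=r/(2-4r)$ are maxisets for kernel-based tests. They are perfect and completely perfect.
\end{thm}

\section{Maxisets of $\chi^2$-tests}

Consider the density model, with the trigonometric system of section 4 without $\phi_0$. Divide $(0,1)$ into $k=k_n$ equal cells, and let $\hat p_a$ be the fraction of observations in cell $a$. Let $M_k$ be the orthogonal projection that replaces a function by its mean on each cell. Put
$$
T_n=nk\sum_{a=1}^k(\hat p_a-1/k)^2,\qquad S_n=\frac{T_n-k+1}{\sqrt k},\qquad d_n^2(f)=\frac{n}{\sqrt k}\,\|M_kf\|^2 .
$$

\begin{thm}\label{tc}
The balls $U(\gamma)$ with $s=r/(2-4r)$ are maxisets for $\chi^2$-tests. They are perfect and completely perfect.
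\end{thm}

\section{Maxisets of Cram\'er--von Mises tests}

In the density model take $\phi_j=\sqrt2\cos(\pi jx)$, $j\ge1$. Let $\hat F_n$ be the empirical distribution function, let $F$ be the distribution function with density $1+f$, and let $F_0(x)=x$. Put
$$
S_n=T_n=n\|\hat F_n-F_0\|^2,\qquad d_n^2(f)=n\|F-F_0\|^2=n\sum_{j\ge1}\frac{\theta_j^2}{\pi^2j^2}.
$$
Here $s=2r/(1-2r)$, so that $m_n=n^{1/2-r}$.

\begin{thm}\label{tm}
The balls $U(\gamma)$ with $s=2r/(1-2r)$ are maxisets for Cram\'er--von Mises tests, and they are completely perfect.
\end{thm}

Condition B1 of \cite{e17}, which keeps the densities away from zero, is not needed.

\begin{thm}\label{tmp}
Properties {\rm P1} and {\rm P2} hold for every sequence of alternatives with $\|f_n\|\asymp n^{-r}$ and
\begin{equation}\label{G}
\lim_{\ell\to0}\ \limsup_{n\to\infty}\ d_n(\Pi_{\ell m_n}f_n)=0 .
\end{equation}
Without {\rm(\ref{G})}, property {\rm P1} can fail.
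\end{thm}

\section{Proof of Theorems}

The three lemmas below concern all four statistics. They hold, with the same proofs, along any subsequence of sample sizes.

\subsection{The power is governed by $d_n$}

\begin{lemma}\label{power}
Fix a tuning. Let $f_n$, $g_n$ be alternatives and let $K_n=\mathbf{1}\{S_n>t_n\}$.
\begin{itemize}
\item[{\rm(a)}] If $d_n(f_n)\to0$, then $\alpha(K_n)+\beta(K_n,f_n)\to1$.
\item[{\rm(b)}] If $K_n$ has level $\alpha$ and $\liminf d_n(f_n)>0$, then $\limsup\beta(K_n,f_n)<1-\alpha$.
\item[{\rm(c)}] If $K_n$ has level $\alpha$ and $d_n(f_n-g_n)\to0$, then $\beta(K_n,f_n)-\beta(K_n,g_n)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $d_n$ for $d_n(f_n)$. By passing to subsequences we may assume that $t_n\to t\in[-\infty,\infty]$ and $d_n\to d\in[0,\infty]$.

For the first three statistics we construct, on one probability space, a copy $S_n$ of the statistic under $f_n$ and a copy $S_n^0$ under ${\rm H}_0$ such that
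\begin{equation}\label{shift}
S_n=S_n^0+d_n^2+o_P(1+d_n^2),\qquad S_n^0\Rightarrow N(0,2).
\end{equation}
Then $1-\alpha(K_n)\to\Phi(t/\sqrt2)$, and $\beta(K_n,f_n)\to\Phi((t-d^2)/\sqrt2)$ if $t$ or $d$ is finite. In (a) we have $d=0$. In (b) and (c), $t$ is finite. In (b) we have $d>0$, and in (c) both sequences have the same $d$. So (\ref{shift}) implies the lemma.

\medskip\noindent{\sl Quadratic and kernel-based statistics.}
Take $S_n^0=\sum_jw_{jn}(\xi_j^2-1)$. Since $\sum_jw_{jn}^2=1$ and $\max_jw_{jn}\to0$, Lyapunov's theorem gives $S_n^0\Rightarrow N(0,2)$. The remainder $S_n-S_n^0-d_n^2=2\sigma^{-1}\sqrt n\sum_jw_{jn}\theta_{jn}\xi_j$, where $\theta_{jn}$ are the coefficients of $f_n$, has mean zero and variance at most $4d_n^2\max_jw_{jn}$. This proves (\ref{shift}).

\medskip\noindent{\sl $\chi^2$ statistics.}
Here $k\to\infty$ and $\tau=k^{1/4}n^{-1/2}\to0$. Let $Z_i$ be the cell containing $X_i$, and put $H(a,b)=k\mathbf{1}\{a=b\}-1$. Then $T_n=n^{-1}\sum_{i,j}H(Z_i,Z_j)$, so
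$$S_n=\frac{2}{n\sqrt k}\sum_{i<j}H(Z_i,Z_j).$$
Let $p_a=\PP(Z_1=a)$. The function $q=M_kf_n$ equals $q_a=kp_a-1$ on cell $a$. We have $\|q\|=\tau d_n$ and $|q_a|\le\sqrt k\,\|q\|$.

We use the standard maximal coupling. Take independent pairs $(Z_i,Z_i^0)$ such that $Z_i^0$ is uniform on the cells and $\PP(Z_i=Z_i^0=a)=\min(p_a,1/k)$. Let $S_n^0$ be the statistic computed from the $Z_i^0$, and put $W_{ij}=H(Z_i,Z_j)-H(Z_i^0,Z_j^0)$. Then $\E(W_{12}\mid Z_1,Z_1^0)=q_{Z_1}$, and
$$\E q_{Z_1}=\|q\|^2,\qquad \E q_{Z_1}^2=\int q^2(1+q)\le\|q\|^2(1+\sqrt k\,\|q\|).$$
The variable $W_{12}^2$ equals $k^2$ if exactly one of the events $Z_1=Z_2$ and $Z_1^0=Z_2^0$ occurs, and vanishes otherwise. Hence
$$\E W_{12}^2\le k^2\sum_a\bigl(p_a^2+k^{-2}-2\min(p_a,1/k)^2\bigr)=\sum_a|2q_a+q_a^2|\le k\,(2\|q\|+\|q\|^2).$$
Terms $W_{ij}$ with no common index are independent, and two terms with exactly one common index have covariance $\Var\, q_{Z_1}$. Therefore $\E(S_n-S_n^0)=(1-1/n)\,d_n^2$ and
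\begin{equation}\label{var}
\Var(S_n-S_n^0)\le\frac2k\,\E W_{12}^2+\frac{4n}k\,\E q_{Z_1}^2
\le4\tau d_n+2\tau^2d_n^2+4k^{-1/2}d_n^2+4\tau d_n^3 .
\end{equation}
The right side is $o((1+d_n^2)^2)$, which proves the first part of (\ref{shift}).

The limit law of $S_n^0$ is known. For completeness we give the martingale argument of Rempa{\l}a and Weso{\l}owski \cite{rw}, which is short for equal cells. Write $S_n^0=\sum_jD_j$, where $D_j=2n^{-1}k^{-1/2}\sum_{i<j}H(Z_i^0,Z_j^0)$. For a uniform cell $Z$ we have
$$\E H(a,Z)=0,\qquad \E H(a,Z)H(b,Z)=H(a,b),\qquad \E H^4(a,Z)\le k^3 .$$
Thus the $D_j$ are martingale differences, and their conditional variances add up to
$$\frac4{n^2k}\Bigl(\binom n2(k-1)+2\sum_{i<i'}(n-i')H(Z_i^0,Z_{i'}^0)\Bigr).$$
The terms of the last sum are centered and uncorrelated, so this expression has mean $2+o(1)$ and variance $O(1/k)$. Given $Z_j^0$, the terms of $D_j$ are independent and centered, so
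$$\sum_j\E D_j^4\le16\,n^{-3}k^{-2}(nk^3+3n^2k^2)=16\tau^4+48/n\to0 .$$
The martingale central limit theorem \cite[Corollary 3.1]{hh} says that $\sum_jD_j\Rightarrow N(0,2)$ if the sum of the conditional variances tends to $2$ in probability and $\sum_j\E D_j^4\to0$. This completes the proof of (\ref{shift}).

\medskip\noindent{\sl Cram\'er--von Mises statistics.}
Let $F_n$ have density $1+f_n$, and put $u_n=\sqrt n(F_n-F_0)$, so that $\|u_n\|=d_n$. Take $X_i=F_n^{-1}(X_i^0)$ with independent uniform $X_i^0$, and let $b_n$ be the empirical process of the $X_i^0$. We use the following classical facts \cite[Chapters 3 and 5]{sw}. The process $b_n$ has the covariance of the Brownian bridge $b$, and $b_n\Rightarrow b$ in $\mathbb{L}_2(0,1)$. The coordinates $\zeta_j$ of $b$ in the basis $\sqrt2\sin(\pi jx)$ are independent, with laws $N(0,(\pi j)^{-2})$.

We have $S_n=\|b_n\circ F_n+u_n\|^2$ and $\E\|b_n\circ F_n-b_n\|^2\le\int|F_n-F_0|\le n^{-1/2}d_n$. Hence
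$$S_n^{1/2}=\|b_n+u_n\|+o_P(1+d_n).$$
Under ${\rm H}_0$ this gives $1-\alpha(K_n)\to\PP(\|b\|^2\le t)$, so $t$ is finite in (b) and (c). If $d=\infty$, the type II error probabilities in (b) and (c) tend to zero, and we are done.

Let $d<\infty$. Along a further subsequence $u_n$ converges weakly to some $u$, with sine coordinates $\mu_j$, and $v=d^2-\|u\|^2\ge0$. Now
$$\|b_n+u_n\|^2=\|b_n+u\|^2+2\langle b_n,u_n-u\rangle+v+o(1),$$
and $\E\langle b_n,u_n-u\rangle^2=\E\langle b,u_n-u\rangle^2\to0$ by dominated convergence. The law of $\|b+u\|^2$ is continuous, so
\begin{equation}\label{cvm}
\beta(K_n,f_n)\to\PP\Bigl(\sum_j(\zeta_j+\mu_j)^2+v\le t\Bigr).
\end{equation}
In (a) we have $u=0$ and $v=0$. In (c) both sequences have the same $u$ and $v$. This proves (a) and (c).

In (b) either $u\ne0$ or $v>0$. What remains is a strict form of Anderson's inequality \cite{an}, which is elementary for independent coordinates. For $x>0$ the probability $\PP(|\zeta_i+\mu|\le x)$ strictly decreases in $|\mu|$. Choose $j$ with $\mu_j\ne0$, or $j=1$ if $u=0$. By independence, $\sum_{i\ne j}(\zeta_i+\mu_i)^2$ is stochastically at least $R=\sum_{i\ne j}\zeta_i^2$. So the limit in (\ref{cvm}) is at most
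$$\PP\bigl((\zeta_j+\mu_j)^2+v\le t-R\bigr)<\PP(\zeta_j^2\le t-R)=1-\alpha .$$
Indeed, conditionally on $R$ the weak inequality always holds, and it is strict on the event $R<t$, whose probability is at least $1-\alpha>0$.
\end{proof}

The limit laws under ${\rm H}_0$ are continuous, so tests of every level exist. Lemma \ref{power} therefore gives the criterion
\begin{equation}\label{crit}
\begin{aligned}
f_n\text{ is consistent}&\iff\liminf d_n(f_n)>0\text{ for some tuning},\\
f_n\text{ is inconsistent}&\iff d_n(f_n)\to0\text{ for every tuning}.
\end{aligned}
\end{equation}

\subsection{The seminorm $d_n$ sees only low frequencies}

\begin{lemma}\label{freq}
{\rm(a)} For each tuning there is a finite function $\varepsilon(L)$, $L>0$, tending to zero as $L\to\infty$, such that
$$d_n(f)\le\varepsilon(L)\,n^r\|f\|\qquad\text{whenever }\ \Pi_{Lm_n}f=0 .$$

{\rm(b)} Let $L,\eta>0$. For all fine tunings there is $c>0$ such that, for large $n$ and all $f\in\mathbb{H}$,
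$$d_n(f)\ge c\,n^r\bigl(\|\Pi_{Lm_n}f\|-\eta\|f\|\bigr).$$

{\rm(c)} For kernel-based statistics, $\chi^2$ statistics, and quadratic statistics with $w_{1n}=O(m_n^{-1/2})$, we have $d_n(f)\le Cn^r\|f\|$ for all $f\in\mathbb{H}$.
\end{lemma}

\begin{proof}
For quadratic, kernel-based and Cram\'er--von Mises statistics we have $n^{-2r}d_n^2(f)\asymp\sum_ja_{jn}\theta_j^2$ uniformly in $f$, where respectively
$$a_{jn}=m_n^{1/2}w_{jn},\qquad a_{jn}=\hat Q^2(j/k_n),\qquad a_{jn}=(m_n/j)^2 .$$
Part (a) asks that $a_{jn}$ be small for $|j|>Lm_n$. Part (b) holds, even with $\eta=0$, if $a_{jn}\ge c$ for $|j|\le Lm_n$. In the first case use $jw_{jn}^2\le\sum_iw_{in}^2=1$ for (a), and W1, W2 for (b). In the second case use that $\hat Q$ is continuous, vanishes at infinity and has $\hat Q(0)=1$. The third case is immediate. Under the assumptions of (c) the $a_{jn}$ are bounded.

For $\chi^2$ statistics $n^{-r}d_n(f)\asymp\|M_kf\|\le\|f\|$, which gives (c). Parts (b) and (a) follow by taking $\lambda=Lm_n$ in the inequalities
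\begin{align}
\|M_kf\|&\ge\|\Pi_\lambda f\|-(2\lambda/k)\|f\|,\label{low}\\
\|M_kf\|^2&\le(k^2/\lambda^2+2k/\lambda)\|f\|^2\qquad\text{if }\ \Pi_\lambda f=0.\label{high}
\end{align}
To prove (\ref{low}), put $g=\Pi_\lambda f$. The Poincar\'e inequality on each cell gives $\|g-M_kg\|\le\|g'\|/(\pi k)\le(2\lambda/k)\|g\|$. Hence
$$\|g\|^2=\langle f,g\rangle=\langle M_kf,g\rangle+\langle f,g-M_kg\rangle\le\bigl(\|M_kf\|+(2\lambda/k)\|f\|\bigr)\|g\| .$$
For (\ref{high}) we use Gallagher's device from the large sieve \cite{ga}. Let $G$ be the periodic primitive of $f$ with zero mean, so that $\|G\|\le\|f\|/(2\pi\lambda)$. For $x$ in the cell $I_a$ with right endpoint $a/k$ we have $G^2(a/k)\le G^2(x)+2\int_{I_a}|Gf|$. Averaging over $x$ and summing over $a$, we get
$$\|M_kf\|^2=k\sum_a\Bigl(G\Bigl(\frac ak\Bigr)-G\Bigl(\frac{a-1}k\Bigr)\Bigr)^2\le4k\sum_aG^2\Bigl(\frac ak\Bigr)\le4k^2\|G\|^2+8k\|G\|\,\|f\| ,$$
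and (\ref{high}) follows.
\end{proof}

\begin{lemma}\label{corr}
Let $g_n\in U(\gamma)$, $\min(\|f_n\|,\|g_n\|)\ge cn^{-r}$ and $|\langle f_n,g_n\rangle|\ge\delta\|f_n\|\,\|g_n\|$, where $\delta>0$. Then $\liminf d_n(f_n)>0$ for all fine tunings. The constant $c_0$ depends on the two sequences only through $\gamma$, $c$ and $\delta$.
\end{lemma}

\begin{proof}
Define $L$ by $\gamma L^{-s}=c\delta/2$, and put $\Pi=\Pi_{Lm_n}$. By (\ref{ball}), $\|g_n-\Pi g_n\|\le(\delta/2)\|g_n\|$. Thus
$$\delta\|f_n\|\,\|g_n\|\le|\langle f_n,g_n\rangle|\le\|\Pi f_n\|\,\|g_n\|+(\delta/2)\|f_n\|\,\|g_n\| ,$$
so $\|\Pi f_n\|\ge(\delta/2)\|f_n\|$. Apply Lemma \ref{freq}(b) with $\eta=\delta/4$.
\end{proof}

\subsection{Proof of the statements on maxisets}

{\sl Proof of i.} Choose $f_n\in V_n$ with $\beta(K_n,f_n)\ge\beta(K_n,V_n)-1/n$. Apply Lemma \ref{corr} with $g_n=f_n$ and $\delta=1$, and then Lemma \ref{power}(b).

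\medskip\noindent{\sl Proof of ii.} If $f\notin\B$, there are integers $i_l\to\infty$ such that $\tilde f_l=f-\Pi_{i_l}f$ satisfies $i_l^s\|\tilde f_l\|\to\infty$. Put $n_l=[\,\|\tilde f_l\|^{-1/r}]$. Then $n_l\to\infty$ and $n_l^r\|\tilde f_l\|\to1$, and after thinning we may assume that $n_l$ increases. Moreover $(i_l/m_{n_l})^s=i_l^sn_l^{-r}\to\infty$. By Lemma \ref{freq}(a), for every tuning,
$$d_{n_l}(\tilde f_l)\le\varepsilon(i_l/m_{n_l})\,n_l^r\|\tilde f_l\|\to0 .$$
Lemma \ref{power}(a) gives inconsistency. Thus the balls are maxisets in Theorems \ref{tq}, \ref{tk}, \ref{tc} and \ref{tm}, which is the main result of \cite{e17}. \qed

\subsection{Proof of the statements on completely perfect maxisets}

Let $\|f\|\le Cn^{-r}$, $L=(\gamma/C)^{1/s}$ and $\Pi=\Pi_{Lm_n}$. We first verify that $\Pi f_\gamma=\Pi f$, as observed in \cite{e17}.

No coefficient of $f_\gamma$ exceeds the corresponding coefficient of $f$ in absolute value. Otherwise, replacing the former by the latter would give a point of $U(\gamma)$ closer to $f$. Hence $g=\Pi f+(f_\gamma-\Pi f_\gamma)$ has $\|g\|\le\|f\|$. The constraints in (\ref{ball}) with $\lambda\ge Lm_n$ hold for $g$ because they hold for $f_\gamma$. Those with $\lambda<Lm_n$ hold because $(Lm_n)^s\|f\|\le\gamma$. So $g\in U(\gamma)$. Since $\|f-g\|^2=\|f-f_\gamma\|^2-\|\Pi(f-f_\gamma)\|^2$, we get $\Pi(f-f_\gamma)=0$.

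Also $\|f-f_\gamma\|\le\|f\|$, because $0\in U(\gamma)$. Lemma \ref{freq}(a) now gives
$$d_n(f-f_\gamma)\le C\,\varepsilon\bigl((\gamma/C)^{1/s}\bigr).$$
The right side tends to zero as $\gamma\to\infty$. A sequence of violations of (\ref{cp}) with $n\to\infty$ and $\gamma\to\infty$ would therefore contradict part (c) or part (a) of Lemma \ref{power}. \qed

\subsection{Proof of the statements on perfect maxisets}\label{perf}

Let $\|f_n\|\asymp n^{-r}$. We use (\ref{crit}) throughout. Note that (\ref{p1}) means $\langle f_n,g_n\rangle=\|g_n\|^2$, and (\ref{p2}) means $\langle f_n,g_n\rangle=o(n^{-2r})$.

\medskip\noindent{\sl Proof of} P1. If a smooth $g_n$ satisfies (\ref{p1}), then $f_n$ is consistent by Lemma \ref{corr}.

Conversely, let $\liminf d_n(f_n)>0$ for some tuning, and let $\|f_n\|\le Cn^{-r}$. Put $g_n=\Pi_{Lm_n}f_n$. Then $g_n\in U(CL^s)$ and (\ref{p1}) holds. By Lemma \ref{freq}(a), $d_n(g_n)\ge d_n(f_n)-C\varepsilon(L)$. So for a large fixed $L$,
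\begin{equation}\label{split}
\liminf d_n(g_n)>0 .
\end{equation}
It remains to show that $\liminf n^r\|g_n\|>0$. In Theorems \ref{tqp}, \ref{tk} and \ref{tc} this follows from (\ref{split}) and Lemma \ref{freq}(c). In Theorem \ref{tmp} it follows from (\ref{split}), (\ref{G}) and the bound
$$d_n(g_n)\le d_n(\Pi_{\ell m_n}f_n)+\varepsilon(\ell)\,n^r\|g_n\|,$$
with $\ell<L$ small and fixed.

\medskip\noindent{\sl Proof of} P2. Let $f_n$ be inconsistent and let $g_n$ be smooth. Then (\ref{p2}) holds, since otherwise Lemma \ref{corr} would apply along a subsequence. Consequently $\|f_n+g_n\|\asymp n^{-r}$ and $\langle f_n+g_n,g_n\rangle\asymp n^{-2r}$. By Lemma \ref{corr}, $f_n+g_n$ is consistent whenever it is a sequence of alternatives.

If $f_n$ is not inconsistent, then for some tuning $d_n(f_n)$ stays away from zero along a subsequence. On this subsequence the proof of P1 gives a smooth $g_n$ with $\langle f_n,g_n\rangle\asymp n^{-2r}$. Put $g_n=n^{-r}\phi_1$ for the other $n$. This smooth sequence violates (\ref{p2}). \qed

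\begin{remark}
The additional conditions of Theorems \ref{tqp} and \ref{tmp} were used only to bound $\|g_n\|$ from below. By (\ref{split}), the decomposition announced in the abstract of \cite{e17} holds for all four tests without them. That is, a consistent $f_n$ is the sum of some $g_n$ in a fixed maxiset and an orthogonal function, and the $g_n$, if they are alternatives, are consistent.
\end{remark}

\subsection{Necessity of the additional conditions}\label{ex}

We complete the proofs of Theorems \ref{tqp} and \ref{tmp}. Put $\rho_n=n^{-r}d_n(\phi_1)$. For Cram\'er--von Mises statistics $\rho_n\to\infty$. For quadratic statistics $\rho_n^2\asymp m_n^{1/2}w_{1n}$, so $\liminf\rho_n>0$, and $\rho_n$ is unbounded unless $w_{1n}=O(m_n^{-1/2})$. Suppose that $\rho_n$ is unbounded, and let
$$f_n=n^{-r}\bigl(\rho_n^{-1}\phi_1+\phi_{n^2}\bigr).$$
For large $n$ these functions are alternatives, $\|f_n\|\asymp n^{-r}$ and $d_n(f_n)\ge1$. So $f_n$ is consistent. On the other hand $n^2/m_n\to\infty$, so every smooth $g_n$ has $\langle g_n,\phi_{n^2}\rangle=o(n^{-r})$. Along a subsequence with $\rho_n\to\infty$ we get $\langle f_n,g_n\rangle=o(n^{-2r})$, and (\ref{p1}) is impossible. Thus P1 fails. \qed

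\medskip
The coefficients $\kappa_{jn}^2=n^{-1}m_n^{-1/2}\psi(j/m_n)$ with $\psi(x)=x^{-1/4}e^{-x}$ satisfy A1--A5 of \cite{e17} and have $m_n^{1/2}w_{1n}\to\infty$. So the example applies under those assumptions too.

\begin{remark}\label{pos}
In the density model, \cite{e17} restricts the whole of P2 to sequences with $1+f_n+g_n>0$. The ``only if'' part of that version is contained in ours. Its ``if'' part fails in general. For $s>1/2$ a smooth $g_n$ is continuous and has zero mean, so no $g_n$ meets the restriction when $1+f_n$ vanishes on a dense open set. Such a set can be so small that $f_n$ is still consistent.

If $1+f_n\ge\delta>0$, the restricted version is true. In the last step of subsection \ref{perf}, replace $\Pi_{Lm_n}f_n$ by the multiple of a Fej\'er mean
$$g_n=\frac\delta2\sum_{|j|<N}\Bigl(1-\frac{|j|}N\Bigr)\theta_{jn}\phi_j,\qquad N=[2Lm_n]+1 .$$
This sequence is smooth and $\langle f_n,g_n\rangle\ge(\delta/4)\|\Pi_{Lm_n}f_n\|^2$. Since $f_n\ge-1$ and the Fej\'er kernel is nonnegative, $g_n\ge-\delta/2$.
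\end{remark}

\end{document}
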